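# Robust Inverse Reinforcement Learning under Unknown Transition Dynamics: A Sharp Doubly Exponential Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Viano et al. proposed to handle a dynamics mismatch in inverse reinforcement learning (IRL) by seeking one policy that agrees with the expert's state occupancy over a whole set of transition dynamics. We determine how well this can be done. Let $H=1/(1-\gamma)$, and suppose the expert's occupancy is strictly feasible in each environment of a full-dimensional uncertainty set. As $H\to\infty$, the smallest achievable gap to the expert's return, in the worst case over environments and bounded rewards, is
$$\exp\Big(-\exp\Big(\Big(\tfrac{\pi}{2\sqrt2}\,\Delta+o(1)\Big)\sqrt H\Big)\Big).$$
Here $\Delta$ is a Fisher-information distance from the uncertainty set to the infeasible dynamics. The upper and lower bounds hold on every such instance. The policy attaining this rate also has, in each environment, asymptotically the largest causal entropy available to a learner who knows that environment. On the uncertainty set of Viano et al., every stationary policy has a gap linear in $H$.

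## 1 Introduction

Many IRL methods rest on one observation: a learner that reproduces the expert's occupancy measure earns the expert's return, whatever the reward is [3]. Maximum Causal Entropy (MCE) IRL selects the most random policy with this property [4]. Computing that policy requires the dynamics of the environment in which it will act.

Viano et al. [1] studied what happens when the dynamics of the expert and the learner differ. Their robust MCE IRL formulation surrounds the nominal dynamics by a set of radius $1-\alpha$ and aims at one policy that follows the expert throughout this set. A later paper applies the formulation to simulation-to-real transfer [2]. The general guarantee [1, Theorem 3] covers only the nominal environment, and for rewards bounded by one it charges $2(1-\alpha)H^2$ for robustness. This leaves open the question behind the formulation: how closely can one policy match the expert in all environments at once?

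One might expect a cost of order $\sqrt H$, the usual price of learning a model, or at best an exponentially small cost set by large deviations. We show that the cost is doubly exponentially small in $\sqrt H$, that it is not zero, and that the constant in the inner exponent has an exact geometric formula. Our contributions are as follows.

1. We give a feasibility threshold for matching across an uncertainty set, and lower bounds for stationary policies and for time-varying dynamics (Sections 3.1 and 3.2).
2. We determine the minimax performance gap, including the constant in the inner exponent, on every strictly feasible full-dimensional instance (Section 3.3).
3. We attain this rate, together with the optimal causal entropy, by a policy that explores for a random time and then commits (Sections 4.1 and 4.2).
4. We show that any analytic model-based rule with full support can be followed to doubly exponential accuracy without knowing the model (Section 4.3).

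## 2 Problem Setup

### 2.1 Environment and Reward

The state space $\mathcal S$ and action space $\mathcal A$ are finite, with $|\mathcal S|\ge2$. The initial distribution is $P_0$, the discount factor is $\gamma$, and $H=1/(1-\gamma)$. Rewards depend only on the state and lie in $[-1,1]$.

Let $\mathcal P$ be the set of all transition kernels $T(s'|s,a)$, and write $(TV)(s,a)=\sum_{s'}T(s'|s,a)V(s')$. Open sets and interiors of sets of kernels are relative to $\mathcal P$. A kernel is *communicating* if the uniform policy induces an irreducible chain.

### 2.2 Policy and Performance

A policy $\sigma$ chooses each action at random as a function of the observed history. We write $\pi$ for stationary policies. The occupancy measures and the causal entropy of $\sigma$ are
$$\mu^\sigma_T(s,a)=\frac1H\sum_{t\ge0}\gamma^t\,\mathbb P^\sigma_T[s_t=s,a_t=a],\qquad \rho^\sigma_T(s)=\sum_a\mu^\sigma_T(s,a),$$
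$$\mathrm{Ent}^\sigma_T=-\frac1H\,\mathbb E^\sigma_T\sum_{t\ge0}\gamma^t\log\sigma(a_t\mid s_0,a_0,\dots,s_t).$$

Let $\mathcal M(T)$ be the polytope of stationary state-action distributions. These are the probability vectors $\mu$ with $\sum_a\mu(s',a)=\sum_{s,a}\mu(s,a)T(s'|s,a)$ for all $s'$. Let $\mathcal H(\mu)$ be the conditional entropy of the action given the state under $\mu$. If $T$ is communicating and $\pi$ has full support, $\bar\mu^\pi_T\in\mathcal M(T)$ denotes its stationary distribution.

### 2.3 Learner and Expert

The learner receives the expert's state occupancy $\rho_\gamma$ and a nonempty compact set $\mathcal T\subset\mathcal P$. It then acts along a single trajectory under a fixed, unknown $T\in\mathcal T$. Every step counts towards its return, including steps spent exploring. The main example is the set of [1],
$$\mathcal T^{L,\alpha}=\{\alpha T^L+(1-\alpha)\bar T:\bar T\in\mathcal P\},\qquad 0<\alpha<1 .$$
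We do not assume that $\mathcal T$ is rectangular or convex. We study
$$\mathcal E_\gamma(\mathcal T)=\inf_\sigma\sup_{T\in\mathcal T}\|\rho^\sigma_T-\rho_\gamma\|_1. \tag{1}$$
Thus $H\mathcal E_\gamma(\mathcal T)$ is the minimax gap between the expert's return and the learner's, over all environments and rewards.

All limits are taken as $\gamma\to1$ with the instance fixed. We assume $\rho_\gamma\to\rho$, where $\rho$ has full support. This holds, for example, if the expert uses a fixed full-support stationary policy in a communicating environment.

## 3 Occupancy Matching under Unknown Transition Dynamics

Proofs for this section are in Appendix B.

### 3.1 Feasibility of the Expert's Occupancy

Call $T$ *strictly feasible*, and write $T\in\mathcal F$, if
$$\sum_s\rho(s)\max_a(TV)(s,a)>\langle\rho,V\rangle\quad\text{for every nonconstant }V:\mathcal S\to\mathbb R. \tag{2}$$
Call $T$ *infeasible* if the reverse strict inequality holds for some $V$. We use (2) instead of the rank test of [1, Theorem 2], because that test does not enforce nonnegative action probabilities.

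**Lemma 1.** *The set $\mathcal F$ is open. Every $T\in\mathcal F$ is communicating, and every distribution close enough to $\rho$ is the state marginal of an element of $\mathcal M(T)$. Every $T\notin\mathcal F$ is a limit of infeasible kernels.*

Strict feasibility is natural for a stochastic expert. Suppose the expert uses a full-support stationary policy in a communicating kernel $T^E$. Suppose also that $T^EV$ is independent of the action only for constant $V$. Replacing the maximum in (2) by the expert's average shows that $T^E\in\mathcal F$, so all nearby kernels lie in $\mathcal F$ too.

### 3.2 Three Obstructions

**Proposition 1.**

(a) *If $\mathcal T$ contains an infeasible kernel, then $\liminf\mathcal E_\gamma(\mathcal T)>0$.*

(b) *Every stationary policy satisfies $\sup_{T\in\mathcal T^{L,\alpha}}\|\rho^\pi_T-\rho_\gamma\|_1\ge\gamma(1-\alpha)/2$.*

(c) *If the kernel may vary with time inside $\mathcal T^{L,\alpha}$, every policy has worst-case error at least $e^{-O(H)}$.*

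On $\mathcal T^{L,\alpha}$, an error below $e^{-O(H)}$ therefore requires feasibility, a nonstationary policy, and an environment that stays fixed.

### 3.3 The Exact Rate of the Performance Gap

Let $\mathbb S$ be the product, over pairs $(s,a)$, of the unit spheres of $\mathbb R^{\mathcal S}$. Each $\mathbf u\in\mathbb S$ gives a kernel $\mathbf u^2$ by entrywise squaring. If $\mathbf v$ is tangent to $\mathbb S$ at $\mathbf u$, then $4|\mathbf v_{sa}|^2$ is the Fisher information in direction $\mathbf v$ carried by one transition from $(s,a)$. Define
$$\|\mathbf v\|_{\mathbf u}^2=\max_{\mu\in\mathcal M(\mathbf u^2)}\sum_{s,a}4\,\mu(s,a)\,|\mathbf v_{sa}|^2 .$$
This is the largest long-run rate at which a policy can collect information about that direction.

For sets of kernels $\mathcal T$ and $\mathcal T'$, let $d_{\rm F}(\mathcal T,\mathcal T')$ be the infimum of those $\ell>0$ for which some $C^1$ curve $\mathbf u:[0,\ell]\to\mathbb S$ satisfies
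$$\|\mathbf u'(t)\|_{\mathbf u(t)}\le1,\qquad \mathbf u(0)^2\in\mathcal T,\qquad \mathbf u(\ell)^2\in\mathcal T'.$$
Set $c_*=\pi/(2\sqrt2)\approx1.11$. For $T\in\mathcal F$, the long-run MCE IRL value is
$$\mathrm{Ent}^*(T)=\max\{\mathcal H(\mu):\mu\in\mathcal M(T)\text{ has state marginal }\rho\}.$$

**Theorem 1.** *Let $\mathcal T\subset\mathcal F$ be the closure of its interior, and let $\Delta=d_{\rm F}(\mathcal T,\mathcal P\setminus\mathcal F)$. Then $0<\Delta<\infty$, and*
$$\lim_{\gamma\to1}\ \sqrt{1-\gamma}\ \log\log\frac1{\mathcal E_\gamma(\mathcal T)}=c_*\Delta .$$
*This rate is attained by policies $\sigma_\gamma$ with $\mathrm{Ent}^{\sigma_\gamma}_T\ge\mathrm{Ent}^*(T)-o(1)$ uniformly on $\mathcal T$. Conversely, any policies with $\rho^{\sigma_\gamma}_T\to\rho$ have $\limsup\mathrm{Ent}^{\sigma_\gamma}_T\le\mathrm{Ent}^*(T)$, even if they are designed for $T$ alone.*

Multiplying $\mathcal E_\gamma$ by $H$ does not change the limit, so the theorem also describes the performance gap.

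The lower bound comes from analytic continuation. Along a unit-speed analytic curve of kernels, the occupancy of any policy is bounded and holomorphic in a strip of half-width about $h=\sqrt{2/H}$. It differs from $\rho$ by a constant at an infeasible kernel. A bounded holomorphic function in such a strip can fall no faster than about $\exp(-e^{\pi\ell/2h})$ over a distance $\ell$. Section 4 builds a policy whose error falls this fast.

For the set of [1], the threshold is explicit. Suppose $T^L\in\mathcal F$, and put
$$\alpha_*=\max_{V:\ \min V=0,\ \max V=1}\ \frac{\langle\rho,V\rangle}{\sum_s\rho(s)\max_a(T^LV)(s,a)}<1 .$$

**Corollary 1.** *If $\alpha<\alpha_*$, the minimax performance gap on $\mathcal T^{L,\alpha}$ is $\Theta(H)$. If $\alpha_*<\alpha<1$, it is $\exp(-\exp((c_*\Delta+o(1))\sqrt H))$, while the best stationary policy has gap $\Theta(H)$.*

For example, take two states, let action $a$ lead to state $a$, and let $\rho$ be uniform. Then $\alpha_*=1/2$. Any contamination level below one half can be compensated almost exactly.

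## 4 Robust MCE IRL via Randomized Stopping

Proofs for this section are in Appendix C.

### 4.1 A General Formulation

The upper bound holds for any compact uncertainty set and for general features, which may depend on the kernel.

Let $\mathcal U\subset\mathcal P$ be an open set of communicating kernels. Let $\phi_T(s,a)\in\mathbb R^d$ be *analytic* in $T\in\mathcal U$, meaning that it extends holomorphically to a complex neighborhood. Write $\Phi_T\mu=\sum_{s,a}\mu(s,a)\phi_T(s,a)$. We assume
$$0\in\operatorname{int}\Phi_T\mathcal M(T)\qquad\text{for all }T\in\mathcal U, \tag{3}$$
and now set $\mathrm{Ent}^*(T)=\max\{\mathcal H(\mu):\mu\in\mathcal M(T),\ \Phi_T\mu=0\}$.

**Theorem 2.** *Assume (3). Let $\mathcal T\subset\mathcal U$ be compact, let $\Delta=d_{\rm F}(\mathcal T,\mathcal P\setminus\mathcal U)$, and let $\bar\phi_\gamma\to0$ in $\mathbb R^d$. There are policies $\sigma_\gamma$ such that, uniformly in $T\in\mathcal T$,*
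$$|\Phi_T\mu^{\sigma_\gamma}_T-\bar\phi_\gamma|\le\exp\big(-\exp((c_*\Delta-o(1))\sqrt H)\big),\qquad \mathrm{Ent}^{\sigma_\gamma}_T\ge\mathrm{Ent}^*(T)-o(1).$$

### 4.2 Solution via Randomized Stopping

Fix a state $s_*$. The policy uses a finite menu of stationary policies $\pi_0,\dots,\pi_I$ and an exploration *block* that starts and ends at $s_*$. Appendix C constructs these and the other inputs.

> **Algorithm 1: Explore for a random time, then commit**
>
> **Input:** a probability $\varepsilon$, an integer $n_0$, a distribution $(\lambda_n)_{n\ge0}$, and selection rules.
>
> 1. Act uniformly at random until the state is $s_*$.
> 2. With probability $1-\varepsilon$, set $n=n_0$ (main branch). Otherwise draw $n\sim\lambda$ (correction branch).
> 3. Run $n$ exploration blocks.
> 4. Draw $i\in\{0,\dots,I\}$ by applying the selection rule of the branch to the observations.
> 5. Follow $\pi_i$ forever.

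The main branch has a small bias, which is an analytic function of $T$. The correction branch estimates this bias and cancels it. The difficulty is that a correction applied after $t$ steps is discounted by $\gamma^t$, while it must still be implemented by probabilities in $[0,1]$.

We treat the available corrections as a Banach algebra of functions of $T$. For a suitable coordinate $m(T)$, the algebra contains accurate versions of the waves $e^{ikm(T)}$ with norm about $e^{h|k|}$. Hence it contains accurate versions of functions holomorphic in a strip of half-width $h$, the same width as in the lower bound.

### 4.3 Model-Based Rules without the Model

**Corollary 2.** *Let $T\mapsto\pi_T$ be an analytic family of full-support stationary policies on an open set $\mathcal U$ of communicating kernels. Let $\mathcal T\subset\mathcal U$ be compact and $\Delta=d_{\rm F}(\mathcal T,\mathcal P\setminus\mathcal U)$. There are policies $\sigma_\gamma$, not depending on $T$, with*
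$$\sup_{T\in\mathcal T}\|\mu_T^{\sigma_\gamma}-\mu_T^{\pi_T}\|_1\le\exp\big(-\exp((c_*\Delta-o(1))\sqrt H)\big).$$

So one policy reproduces, for every state-action reward, the expected return of a planner who is told the true model.

## 5 Related Work

The closest works are [1, 2], which adapt robust and action-robust MDPs [5, 6] to imitation and return stationary policies. In the proof of [1, Theorem 3], the term $2(1-\alpha)H^2$ bounds the difference between the deployed policy's return and the expert's. Under strict feasibility, Theorem 1 gives the optimal size of this difference over all environments of the set. The other term of that bound compares experts acting in different environments, and our results do not change it. Recent work on dynamics shift studies robust task inference [7] and learners that may stop acting [8]. For robust constrained MDPs, a duality gap [9] and NP-hardness [10] are known.

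Using memory to steer a vector payoff goes back to Blackwell [11] and, in Markov systems, to Shimkin and Shwartz [12]. Yu et al. [13] obtain error $\tilde O(K^{-1/2})$ after $K$ episodes with unknown dynamics. Those results control realized averages. We study expected discounted occupancy, which is the constraint of MCE IRL. We know of no earlier doubly exponential bound or matching lower bound for it.

Step 4 of Algorithm 1 is related to Bernoulli factories [14, 16], which have been used to remove sampling bias in mechanism design [17]. Nacu and Peres [15] proved that simulation with exponential tails corresponds to real analyticity, and that link guided both of our bounds. Their simulations are exact, and their tail rate may depend on the function. Here the discount fixes the rate, which rules out exactness. Removing bias with a random amount of work is also the idea of [18]. Our exploration block is a two-stage locally optimal design in the tradition of [19]. The Gaussian smoothing in Lemma 5 is classical [20], as is the role of $\exp(-e^z)$ as the extremal function for a strip.

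## 6 Conclusions

We determined how closely one policy can match an expert across a set of transition dynamics. Under strict feasibility, not knowing the dynamics costs a doubly exponentially small amount of return and a vanishing amount of entropy. The inner exponent is set by the information distance to infeasibility.

The results have limits. They are asymptotic, concern expected returns, and take $\rho_\gamma$ as given. We do not claim that the policy can be computed efficiently. Strict feasibility fails at an environment in which the expert is exactly optimal for a nonconstant reward. For lower-dimensional uncertainty sets we prove only the upper bound.

## A Appendix Structure

Appendix B proves the statements of Section 3, using Theorem 2 for the upper bound. Appendix C proves Theorem 2 and Corollary 2. Throughout, $h=\sqrt{2/H}$, so that $\pi/(2h)=c_*\sqrt H$. We write $\mathcal P_{\mathbb C}$ for the affine space of complex arrays $T(s'|s,a)$ with row sums one.

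We use two results from complex analysis.

**Two-constants theorem** [22, §4.3]. Let $g$ be holomorphic on a half-disc and continuous on its closure. Suppose $|g|\le1$ everywhere and $|g|\le\epsilon\le1$ on the diameter. Then $|g(z)|\le\epsilon^{\vartheta(z)}$, where $\vartheta(z)>0$ is the harmonic measure of the diameter.

**Cartan's extension theorem** [21, §7.4]. Every holomorphic function on a closed complex submanifold of an open polydisc extends holomorphically to the polydisc. By the open mapping theorem for Fréchet spaces, the extension can be chosen so that its supremum on a fixed smaller polydisc is at most a fixed multiple of the supremum of the original function.

## B Further Details of Section 3

### B.1 Basic Properties

*Proof of Lemma 1.* It suffices to test (2) on the compact set of $V$ with $\min V=0$ and $\max V=1$. So (2) is an open condition jointly in $T$ and $\rho$.

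If a nonempty proper set of states were closed under all actions, the indicator of its complement would violate (2). Hence every $T\in\mathcal F$ is communicating.

Let $\rho'$ be close to $\rho$, and let $P^\pi_T$ be the state transition matrix of $\pi$. The left side of (2), with $\rho'$ in place of $\rho$, is the support function of the compact convex set $\{\rho'P^\pi_T:\pi\text{ stationary}\}$. By separation, this set contains $\rho'$. So $\rho'$ is invariant for some $\pi$.

Finally, suppose a nonconstant $V$ violates (2). Mix $T$ with the kernel that always moves to a minimizer of $V$. Since $\min V<\langle\rho,V\rangle$, any positive mixing weight gives an infeasible kernel. ∎

**Fact 1.** *The function $(\mathbf u,\mathbf v)\mapsto\|\mathbf v\|_{\mathbf u}$ is upper semicontinuous and at most $2|\mathbf v|$. Where $\mathbf u^2$ is communicating, it is continuous, and it is positive for $\mathbf v\ne0$.*

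*Proof.* The bound is immediate, and upper semicontinuity holds because $\mathcal M$ has a closed graph. Let $T$ be communicating. Mixing with the stationary distribution of the uniform policy shows that the strictly positive elements are dense in $\mathcal M(T)$. Each of them equals $\bar\mu^\pi_T$ for a full-support $\pi$, and $\bar\mu_T^\pi$ is continuous in $T$. This gives positivity and lower semicontinuity. ∎

It follows that $0<d_{\rm F}(\mathcal T,\mathcal P\setminus\mathcal U)<\infty$ whenever $\mathcal T$ is a compact subset of an open set $\mathcal U$ of communicating kernels. Changing signs of coordinates preserves the norm. Two curves can be joined at arbitrarily small extra length by slowing to zero speed at the junction.

**Fact 2.** *If $T$ is infeasible, there are $U:\mathcal S\to\mathbb R$ and $c>0$ such that $\langle U,\rho_\gamma-\rho^\sigma_T\rangle\ge c$ for all $\sigma$ and all $\gamma$ close to one.*

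*Proof.* Take $V$ witnessing infeasibility and put $U(s)=V(s)-\max_a(TV)(s,a)$. Then $\langle U,\rho\rangle>0$. The flow equation
$$\langle\rho_T^\sigma,V\rangle=(1-\gamma)\langle P_0,V\rangle+\gamma\langle\mu^\sigma_T,TV\rangle$$
gives $\langle U,\rho^\sigma_T\rangle\le2\|V\|_\infty/H$. ∎

### B.2 Proof of Proposition 1

Part (a) is Fact 2.

For (b), take distinct states $1$ and $2$. Let $\bar T_i$ always move to state $i$, and set $T_i=\alpha T^L+(1-\alpha)\bar T_i$. Subtracting the flow equations gives
$$(\rho^\pi_{T_1}-\rho^\pi_{T_2})(\mathrm{Id}-\gamma\alpha P^\pi_{T^L})=\gamma(1-\alpha)(\delta_1-\delta_2).$$
Hence $\|\rho^\pi_{T_1}-\rho^\pi_{T_2}\|_1\ge\gamma(1-\alpha)$, and the triangle inequality gives (b).

For (c), let a policy have worst-case error $\epsilon$. Its occupancy is affine in the kernel used at each time, and $\bar T_1=(T_1-\alpha T^L)/(1-\alpha)$. So its error under $n$ steps of $\bar T_1$ followed by $T^L$ is at most $\big(\frac{1+\alpha}{1-\alpha}\big)^n\epsilon$. Under these dynamics state $1$ has occupancy at least $\gamma-\gamma^{n+1}$. For $n=\lceil CH\rceil$ with $C$ large, this exceeds $\rho_\gamma(1)$ by a positive constant. ∎

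### B.3 Proof of Theorem 1: Lower Bound

**Step 1: a curve.** Fix $\eta\in(0,1)$. By Lemma 1, Fact 1 and the assumption on $\mathcal T$, there is a $C^1$ curve of speed strictly below one and duration $\ell<\Delta+\eta$ from the interior of $\mathcal T$ to an infeasible kernel. By upper semicontinuity of the norm, these properties survive small $C^1$ perturbations.

Approximate the curve by polynomials and normalize each row. For some $\ell_0>0$, this gives a real analytic curve $\mathbf u:[-\ell_0,\ell+\ell_0]\to\mathbb S$ of speed below one such that $T_t=\mathbf u(t)^2$ lies in $\mathcal T$ for $|t|\le\ell_0$, and $T_\ell$ is infeasible.

**Step 2: a bound in a strip.** Let $\mathcal I_t(s,a)=4|\mathbf u'_{sa}(t)|^2$. Linear programming duality gives
$$\max_{\mu\in\mathcal M(T_t)}\langle\mu,\mathcal I_t\rangle=\min_{b:\mathcal S\to\mathbb R}\ \max_{s,a}\ \big[\mathcal I_t(s,a)+(T_tb)(s,a)-b(s)\big].$$
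The left side is below one. By compactness, there are $c\in(0,1)$ and uniformly bounded functions $b_t$ with $\mathcal I_t+T_tb_t-b_t\le1-2c$.

Continue the curve to $z=t+iy$. Since $\sum_{s'}\mathbf u_{sas'}(z)^2=1$,
$$\sum_{s'}|T_z(s'|s,a)|=1+2|\operatorname{Im}\mathbf u_{sa}(z)|^2=1+\tfrac{y^2}2\mathcal I_t(s,a)+O(y^4).$$
Put $V=1+y^2b_t/2$. For $|y|\le h$ and $\gamma$ close to one,
$$\sum_{s'}|T_z(s'|s,a)|V(s')=1+\tfrac{y^2}2(\mathcal I_t+T_tb_t)(s,a)+O(|y|^3)\le\Big(1+\frac{1-c}H\Big)V(s).$$

Fix any policy $\sigma$. The weight of a path is a product of entries of $T_z$ and of probabilities that do not depend on $z$. By induction, the absolute weights of all paths of length $n$ sum to at most $2(1+(1-c)/H)^n$. Also $\gamma(1+(1-c)/H)\le1-c/H$. So the series defining $\rho^\sigma_{T_z}$ converges uniformly on the rectangle $[-\ell_0,\ell+\ell_0]\times[-h,h]$. It is holomorphic inside, and its $\ell_1$ norm is at most $2/c$.

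**Step 3: propagation of smallness.** Suppose $\sigma$ has error at most $\epsilon\in(0,1)$ on $\mathcal T$. Take $U$ from Fact 2 for $T_\ell$, and let $g(z)=\langle U,\rho_\gamma-\rho^\sigma_{T_z}\rangle$. After scaling $U$ by a constant,
$$|g|\le1\text{ on the rectangle},\qquad |g|\le\epsilon\text{ on }[-\ell_0,\ell_0],\qquad g(\ell)\ge c_1>0 .$$

Let $h'=(1-\eta)h$. Apply the two-constants theorem to both halves of the disc $|z|\le h$. It gives $|g(iy)|\le\epsilon^\vartheta$ for $|y|\le h'$, where $\vartheta>0$ depends only on $\eta$. The maximum principle on $[0,\ell+\ell_0]\times[-h',h']$ then gives
$$\log|g(t+iy)|\le\vartheta\log\epsilon\cdot\cos\frac{\pi y}{2h'}\cdot\frac{\sinh(\pi(\ell+\ell_0-t)/2h')}{\sinh(\pi(\ell+\ell_0)/2h')}.$$
At $z=\ell$ this yields $\log(1/\epsilon)\le Ce^{\pi\ell/2h'}$, with $C$ independent of $\sigma$ and $\gamma$. Therefore
$$\mathcal E_\gamma(\mathcal T)\ge\exp\Big(-C\exp\Big(c_*\frac{\Delta+\eta}{1-\eta}\sqrt H\Big)\Big).$$
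Since $\eta$ was arbitrary, the lower bound follows. ∎

### B.4 Completion of Theorem 1 and Proof of Corollary 1

Apply Theorem 2 with $\mathcal U=\mathcal F$, $\phi_T(s,a)=\delta_s-\rho$ and $\bar\phi_\gamma=\rho_\gamma-\rho$, viewed in the space of vectors with sum zero. Lemma 1 gives (3). This proves the upper bound and the entropy guarantee.

For the converse on entropy, concavity gives $\mathrm{Ent}^\sigma_T\le\mathcal H(\mu^\sigma_T)$. By the flow equation, every limit point of $\mu_T^{\sigma_\gamma}$ lies in $\mathcal M(T)$, and by assumption it has marginal $\rho$. This completes Theorem 1.

For Corollary 1, let $\min V=0$. The minimum of the left side of (2) over $\mathcal T^{L,\alpha}$ is $\alpha\sum_s\rho(s)\max_a(T^LV)(s,a)$. So the set lies in $\mathcal F$ if $\alpha>\alpha_*$, and it contains an infeasible kernel if $\alpha<\alpha_*$. It is convex and full-dimensional, hence the closure of its interior. Apply Theorem 1 and Proposition 1. ∎

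## C Further Details of Section 4

Fix $0<L<\Delta$ and $0<\eta<\min(1,L/3)$. Put
$$\beta=\frac{c_*\sqrt H}{(1+\eta)^4},\qquad \mathsf{err}_\gamma=\exp\big(-e^{\beta(L-2\eta)}\big).$$
For all $\gamma$ close to one, we construct a policy with matching error $O(\mathsf{err}_\gamma)$ and entropy at least $\mathrm{Ent}^*(T)-3\eta$ on $\mathcal T$. Letting $L\to\Delta$ and $\eta\to0$ slowly enough then proves Theorem 2. Constants may depend on the instance, $L$ and $\eta$, but not on $\gamma$.

### C.1 The Exploration Block

**Lemma 2.** *There are a compact set $K$ with $\mathcal T\subset K\subset\mathcal U$ and a polynomial $f$ such that $f>L$ on $\mathcal T$ and $\sup_{\mathcal P\setminus K}f<0$. Moreover, each $T\in K$ has a full-support policy $\pi$ with*
$$\sum_{s,a}\frac{\mathrm{var}_{sa}(T)}{\bar\mu^\pi_T(s,a)}<1,\qquad\text{where}\quad \mathrm{var}_{sa}(T)=\operatorname{Var}_{s'\sim T(\cdot|s,a)}\Big[\frac{\partial f(T)}{\partial T(s'|s,a)}\Big].$$

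*Proof.* Choose $L<L_1<L_2<\Delta$ and $c<1$ with $cL_1>L$. By Fact 1, $d(\mathbf u)=d_{\rm F}(\mathcal T,\{\mathbf u^2\})$ is Lipschitz on $\mathbb S$. Where it is differentiable, its derivative along $\mathbf v$ has modulus at most $\|\mathbf v\|_{\mathbf u}$. Let $K=\{\mathbf u^2:d(\mathbf u)\le L_2\}$, a compact subset of $\mathcal U$.

Smooth the function $c(L_1-d)$ by averaging over small rotations of the spheres. Near the preimage of $K$, the norm is uniformly continuous and comparable to the Euclidean norm. So smoothing increases the derivative bound there by an arbitrarily small factor. Approximate the result in $C^1$ by a polynomial, and average over sign changes. This gives a polynomial $f(\mathbf u^2)$ with the stated values. For some $c'<1$, its gradient $\mathbf g$ on $\mathbb S$ satisfies $|\langle\mathbf g,\mathbf v\rangle|\le c'\|\mathbf v\|_{\mathbf u}$ whenever $T=\mathbf u^2\in K$.

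The chain rule gives $|\mathbf g_{sa}|^2=4\,\mathrm{var}_{sa}(T)$. By the minimax theorem, with the convention $0/0=0$,
$$c'^2\ge\sup_{\mathbf v}\big(2\langle\mathbf g,\mathbf v\rangle-\|\mathbf v\|_{\mathbf u}^2\big)=\min_{\mu\in\mathcal M(T)}\sum_{s,a}\frac{\mathrm{var}_{sa}(T)}{\mu(s,a)} .$$
Mix a minimizer slightly with a strictly positive element of $\mathcal M(T)$. The result has the form $\bar\mu_T^\pi$, and the sum stays below one. ∎

**Lemma 3.** *For all large $B$, there are a $B$-step policy started at $s_*$ and a real statistic $Y$ of its trajectory, with mean $m(T)$ and variance $v(T)$, such that:*

(i) *$Y=-1$ whenever some state-action pair is not tried;*

(ii) *$m\ge L$ on $\mathcal T$, and $K_0:=\{T\in\mathcal P:m(T)\ge0\}\subset K$;*

(iii) *$v\le1/B$ on $K$.*

*Proof.* By Lemma 2 and compactness, $K$ has a finite open cover $(U_j)$, with full-support policies $\pi^j$ and positive numbers $\mu_j(s,a)$, such that on the closure of $U_j$
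$$\bar\mu^{\pi^j}_T(s,a)>\mu_j(s,a),\qquad \sum_{s,a}\mathrm{var}_{sa}(T)/\mu_j(s,a)<1 .$$
Act uniformly for $\lfloor\sqrt B\rfloor$ steps and estimate $T$. Select $j$ so that $U_j$ contains all points of $K$ within a fixed small distance of the estimate, given by a Lebesgue number of the cover. If this is impossible, take $j=1$. Follow $\pi^j$ for the remaining steps. Form an empirical kernel $\hat T$ from the first $\lfloor B\mu_j(s,a)\rfloor$ transitions out of each pair in this second phase. Set $Y=f(\hat T)$, or $Y=-1$ if there are too few transitions. This gives (i).

Generate the second-phase transitions from independent i.i.d. lists, one for each pair. Then $\hat T$ is defined even when the lists are not fully read. Conditionally on $j$, Taylor expansion gives, uniformly on $\mathcal P$,
$$\mathbb E\big(f(\hat T)-f(T)\big)^2=\frac1B\sum_{s,a}\frac{\mathrm{var}_{sa}(T)}{\mu_j(s,a)}+O(B^{-3/2}).$$

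Empirical transition frequencies concentrate exponentially, uniformly over compact families of irreducible finite chains. So for $T\in K$, the probability that $T\notin U_j$ or that there are too few transitions is $e^{-\Omega(\sqrt B)}$. Hence $\mathbb E(Y-f(T))^2\le1/B$ on $K$ for large $B$. This proves (iii) and the first part of (ii).

On all of $\mathcal P$ we have $Y\le\max(-1,f(\hat T))$. Thus $m\le\max(-1,f)+O(B^{-1/2})$, which is negative outside $K$. ∎

A *block* runs this policy and then acts uniformly until the state is $s_*$. Let $\tau$ be its length, and let $X\in\mathcal X$ be the trajectory of its first $B$ steps. The set $\mathcal X$ is finite, and successive blocks are i.i.d. Fix $B$ so large that $\bar t(T):=\mathbb E_T\tau\le(1+\eta)B$ on $K$.

The probabilities $p_x(T)=\mathbb P_T[X=x]$ are polynomials on $\mathcal P_{\mathbb C}$ with sum one. Thus $m$ and $v$ are polynomials too. The generating functions of the hitting times of $s_*$ are rational in $(\gamma,T)$ and regular on $\{1\}\times K_0$. So on a complex neighborhood of $K_0$,
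$$p^\gamma_x(T):=\mathbb E_T[\gamma^\tau\mathbf 1\{X=x\}]=p_x(T)\big(1-t_x(T)/H+O(H^{-2})\big), \tag{4}$$
where the $t_x$ are holomorphic and $\sum_xp_xt_x=\bar t$. For $\psi:\mathcal X^n\to\mathbb C$, define
$$\langle\psi\rangle(T)=\sum_{x_1,\dots,x_n}\psi(x_1,\dots,x_n)\prod_{k=1}^np^\gamma_{x_k}(T).$$
For $T\in K_0$, this equals $\mathbb E_T[\gamma^{\tau_1+\dots+\tau_n}\psi(X_1,\dots,X_n)]$.

We also need to recover $T$ from $p(T)$. For $p\in\mathbb C^{\mathcal X}$, let $n_{sas'}(p)$ be the sum of $p_x$ over trajectories whose first transition out of $(s,a)$ goes to $s'$. Where all denominators are nonzero, define
$$R(p)(s'|s,a)=n_{sas'}(p)\Big/\sum_{s''}n_{sas''}(p).$$
The Markov property gives $n_{sas'}(p(T))=T(s'|s,a)\sum_{s''}n_{sas''}(p(T))$. This is a polynomial identity, so it holds on $\mathcal P_{\mathbb C}$. Hence $R(p(T))=T$ wherever $R$ is defined. By Lemma 3(i), $R$ is defined near every probability vector $p$ with $\sum_xp_xY(x)\ge0$.

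### C.2 The Menu of Stationary Policies

**Lemma 4.** *There are full-support policies $\pi_0,\dots,\pi_I$ and analytic, strictly positive weights $w_0,\dots,w_I$ on $K_0$ with the following property. For $T\in K_0$, the matrix $\mathbf N(T)$ with columns $(1,\Phi_T\bar\mu_T^{\pi_i})$ has rank $d+1$, and*
$$\mathbf N(T)w(T)=(1,0),\qquad \sum_iw_i(T)\mathcal H(\bar\mu_T^{\pi_i})>\mathrm{Ent}^*(T)-\eta .$$

*Proof.* Fix $T_0\in K_0$. By (3), finitely many strictly positive elements of $\mathcal M(T_0)$ have images whose convex hull contains $0$ in its interior. A convex combination of them is a positive solution of $\Phi_{T_0}\mu=0$. Mixing it with an entropy maximizer gives a positive solution with entropy above $\mathrm{Ent}^*(T_0)-\eta$. The policies of these finitely many elements admit suitable positive weights at $T_0$.

For nearby $T$, restore the linear equation by the correction
$$w\mapsto w+\mathbf N^\top(\mathbf N\mathbf N^\top)^{-1}\big((1,0)-\mathbf Nw\big). \tag{5}$$
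The strict inequalities persist, since $\mathrm{Ent}^*$ is upper semicontinuous.

Take a finite cover of $K_0$ and the union of the corresponding menus. Each local solution uses a submatrix of full rank, so it can be perturbed to give positive weight to every policy. A partition of unity then gives continuous weights on $K_0$. Approximate them uniformly by polynomials and apply (5) once more. ∎

Put $D=\bar t+B^2v$, so that $0\le D\le(2+\eta)B$ on $K_0$. Fix a bounded neighborhood $\Omega$ of $K_0$ in $\mathcal P_{\mathbb C}$, small enough that the following hold.

- The expansion (4) is uniform on $\Omega$, the functions $\phi_T$ and $w$ are bounded and holomorphic, and $\det(\mathbf N\mathbf N^\top)$ is bounded away from zero.
- At real points of $\Omega$, we have $|D|\le2(1+\eta)B$, and $w$ stays in a compact subset of the open simplex.
- We have $\operatorname{Re}\bar t\ge1/2$. Hence $\Gamma:=\sum_xp_x^\gamma$ satisfies $|\Gamma|\le1$ on $\Omega$ for $\gamma$ close to one.
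- Let $\mu^i$ be the occupancy of $\pi_i$ started at $s_*$, and $\mu^{\rm ex}$ the occupancy of repeating blocks forever. These are holomorphic and uniformly bounded on $\Omega$, and $\mu^i\to\bar\mu^{\pi_i}_T$ uniformly.
- Let $\Gamma_0$ be the expected discount at the end of Step 1 of Algorithm 1, and $\mu^{\rm pre}$ the contribution of that step to the occupancy. These are holomorphic, with $\Gamma_0\to1$ and $\mu^{\rm pre}\to0$ uniformly.

The last two items hold because all these quantities are rational in $(\gamma,T)$ and regular on $\{1\}\times K_0$. For $\mu^i$ and $\mu^{\rm ex}$, write each as a ratio of expected discounted sums over one renewal cycle.

### C.3 Coarse Approximation

**Lemma 5.** *There is a neighborhood $\Omega'\subset\Omega$ of $K_0$ with the following property. Let $M,\delta>0$, and let $\mathcal C\subset\operatorname{int}\mathcal C'$ be compact convex subsets of $\mathbb R^k$. Then there are $n$ and $\gamma_0<1$ such that, for every holomorphic $G:\Omega\to\mathbb C^k$ bounded by $M$ that maps real points into $\mathcal C$, some $\psi:\mathcal X^n\to\mathcal C'$ satisfies $|\langle\psi\rangle-G|\le\delta$ on $\Omega'$ for all $\gamma\ge\gamma_0$.*

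*Proof.* Choose $r>0$ so that $R$ maps the complex sup-norm $3r$-neighborhood of $p(K_0)$ into $\Omega$. Let $\Omega'$ consist of the $T\in\Omega$ for which $p(T)$ is at Euclidean distance less than $r/2$ from $p(K_0)$.

Define $g:\mathbb R^{\mathcal X}\to\mathcal C$ to equal $G\circ R$ on the real points of the $3r$-neighborhood, and a fixed element of $\mathcal C$ elsewhere. Its convolution $g_t$ with the Gaussian of covariance $t\,\mathrm{Id}$ is entire and maps real points into $\mathcal C$.

For $z\in p(\Omega')$, split the convolution integral at the cube of half-side $r$ centered at $\operatorname{Re}z$. Shift the cube by $i\operatorname{Im}z$, one coordinate at a time. The part outside the cube and the side terms are $O(t^{-|\mathcal X|/2}e^{-r^2/4t})$. The shifted integral is a truncated real Gaussian average of $G\circ R$ around $z$. So $g_t\to G\circ R$ on $p(\Omega')$ as $t\to0$. By Cauchy's estimates, the convergence is uniform in $z$ and $G$.

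Fix a small $t$. Approximate $g_t$ by a Taylor polynomial $P$ on a ball containing $p(\Omega')$ and the probability simplex, so closely that $P$ maps the simplex into $\mathcal C'$. The degree and coefficients of $P$ are bounded independently of $G$.

Let $\psi=P(\hat p_n)$, where $\hat p_n$ is the empirical distribution of $(x_1,\dots,x_n)$. By the formula for multinomial moments,
$$\sum_{x_1,\dots,x_n}\psi(x_1,\dots,x_n)\prod_kp_{x_k}=P(p)+O(1/n),$$
uniformly on bounded subsets of the complex hyperplane $\sum_xp_x=1$. Fix a large $n$, and then let $\gamma\to1$ in (4). ∎

### C.4 A Doubly Exponential Cutoff

Let $Y_{\max}=\max_x|Y(x)|$ and $\zeta(y)=\sin(\omega y)/\omega$. Fix $\omega>0$ so small that $\omega Y_{\max}<\pi$ and $\zeta\ge L-\eta$ on $[L,Y_{\max}]$. Put $h_1=(1+\eta)^3h$, so that $\beta=\pi/(2(1+\eta)h_1)$.

**Lemma 6.** *There is $\Lambda>0$, independent of $\gamma$, such that for $\gamma$ close to one some series $W(y)=\sum_{k\in\mathbb Z}W_ke^{ik\omega y}$ satisfies*
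$$\sum_k|W_k|e^{h_1\omega|k|}\le1,\qquad W(y)=e^{-\Lambda\zeta(y)}+O(\mathsf{err}_\gamma)\quad\text{on }[L,Y_{\max}].$$

*Proof.* Define
$$\kappa(u)=u\big(1-\exp(-e^{\beta u})\big),\qquad W(y)=\exp\big(-\Lambda\eta-\Lambda\,\kappa(\zeta(y)-\eta)\big).$$
If $|\operatorname{Im}y|\le h_1$ and $h$ is small, then $|\operatorname{Im}\zeta(y)|\le(1+\eta/2)h_1$. So $q=\beta(\zeta(y)-\eta)$ lies in a strip $|\operatorname{Im}q|\le\theta_0$, where $\theta_0<\pi/2$ depends only on $\eta$. On this strip, $q(1-\exp(-e^q))$ has a bounded derivative and its real part is bounded below.

Consequently, once $h$ is small in terms of $\Lambda$, we have $|W|\le2e^{-\Lambda\eta}$ and $|W'|\le C\Lambda e^{-\Lambda\eta}$ for $|\operatorname{Im}y|\le h_1$. Here $C$ does not depend on $\Lambda$. Parseval's identity for $W'$ on the lines $\operatorname{Im}y=\pm h_1$ and the Cauchy–Schwarz inequality give
$$\sum_k|W_k|e^{h_1\omega|k|}\le C'(1+\Lambda)e^{-\Lambda\eta}.$$
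Fix $\Lambda$ so that the right side is at most one.

For $y\in[L,Y_{\max}]$, the number $u=\zeta(y)-\eta$ is bounded and at least $L-2\eta$. So $\kappa(u)=u+O(\mathsf{err}_\gamma)$, which gives the second claim. ∎

### C.5 Fine Approximation

This is the main step. Write $\|G\|_{\Omega'}$ for the supremum of $|G|$ on $\Omega'$.

**Lemma 7.** *There is a constant $C_0$ such that, for each $\gamma$ close to one, some probability distribution $(\lambda_n)_{n\ge0}$ has the following property. For every bounded holomorphic $G$ on $\Omega'$ that is real on $\mathcal T$, there are $\psi_n:\mathcal X^n\to\mathbb R$ with*
$$|\psi_n|\le C_0\|G\|_{\Omega'},\qquad \Big|\sum_n\lambda_n\langle\psi_n\rangle-G\Big|\le C_0\|G\|_{\Omega'}\,\mathsf{err}_\gamma\quad\text{on }\mathcal T.$$

*Proof.* **Step 1: power series in finitely many functions.** Let $\chi_1,\dots,\chi_J$ list all maps from $\mathcal X$ to the $M_0$-th roots of unity, where $M_0\ge3$. Define entire functions, independent of $\gamma$, by
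$$z_0(T)=e^{-\Lambda\zeta(m(T))},\qquad z_j(T)=\sum_x\chi_j(x)p_x(T)\quad(1\le j\le J).$$
Note that $\max_{j\ge1}|z_j(T)|\ge\cos(\pi/M_0)\|p(T)\|_1$. For $0<r\le\eta/2$, let
$$\Pi=\{T\in\mathcal P_{\mathbb C}:|z_j(T)|<1+4r\text{ for }0\le j\le J\}\supset\mathcal T .$$

We claim that for large $M_0$ and small $r$, we have $\Pi\subset\Omega'$ and $R$ is defined on $p(\Pi)$. Otherwise there are counterexamples $T_k$ with $\limsup\|p(T_k)\|_1\le1$ and $\limsup|z_0(T_k)|\le1$. Since $\sum_xp_x(T_k)=1$, a subsequence of $p(T_k)$ converges to a probability vector $p$. The real number $y=\sum_xp_xY(x)$ satisfies $\zeta(y)\ge0$ and $|\omega y|<\pi$, so $y\ge0$. Hence $R$ is defined near $p$, and
$$T_k=R(p(T_k))\to R(p)\in\mathcal P.$$
By continuity $m(R(p))=y\ge0$. So $R(p)\in K_0\subset\Omega'$, a contradiction.

Fix such $M_0$ and $r$. Since $\Pi$ is bounded, $z=(z_0,\dots,z_J)$ maps it properly into the open polydisc of radius $1+4r$. The map is an injective immersion, because the $\chi_j$ span $\mathbb C^{\mathcal X}$ and $R\circ p$ is the identity. Its image is therefore a closed complex submanifold. Cartan's theorem and Cauchy's estimates give, for every bounded holomorphic $G$ on $\Omega'$,
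$$G=\sum_\nu c_\nu(G)z^\nu\ \text{ on }\Pi,\qquad |c_\nu(G)|\le C\|G\|_{\Omega'}(1+3r)^{-|\nu|}, \tag{6}$$
where $\nu$ ranges over multi-indices.

**Step 2: the algebra of corrections.** Let $\mathfrak A$ consist of the functions on $\mathcal T$ of the form $\sum_{n\ge0}\langle\psi_n\rangle$ with $\sum_n\|\psi_n\|_\infty<\infty$. Its norm is the infimum of this sum over all representations. Evaluation at any $T\in\mathcal T$ has norm one. Thus $\mathfrak A$ is a quotient of a Banach space by a closed subspace. Since $\langle\psi\rangle\langle\psi'\rangle=\langle\psi\otimes\psi'\rangle$, it is a commutative unital Banach algebra.

We will find $Z_0,\dots,Z_J\in\mathfrak A$ with
$$\|Z_j\|\le1+2r,\qquad Z_j=z_j+O(\mathsf{err}_\gamma)\quad\text{on }\mathcal T. \tag{7}$$

**Step 3: elementary waves.** Let $n_\gamma=\lfloor\omega/(Bh)\rfloor$ and $\xi=\omega/n_\gamma$. Then $\xi\ge Bh$ and $H\xi^2/2\to B^2$. Put $E_\pm=\langle e^{\pm i\xi Y}\rangle$, so $\|E_\pm\|\le1$. By (4), uniformly on $\Omega$,
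$$e^{\mp i\xi m}E_\pm=1-\frac{\bar t}H-\frac{\xi^2v}2+O(H^{-3/2})=1-\frac{D+o(1)}H .$$

Let $\delta>0$ be a constant to be chosen. Lemma 5 gives $\psi_D$ with $|\psi_D|\le2(1+\eta)^2B$ and $|\langle\psi_D\rangle-D|\le\delta$ on $\Omega'$. Define holomorphic functions on $\Omega'$ by
$$y^*_\pm=H\Big(\frac{e^{\pm i\xi m}}{E_\pm}-1\Big)-\langle\psi_D\rangle,\qquad y_j^*=z_j-\langle\chi_j\rangle\quad(1\le j\le J).$$
For $\gamma$ close to one, all of them are bounded by $2\delta$ on $\Omega'$. We have no bound on their norms in $\mathfrak A$, so we approximate them by a fixed point.

For $y=(y_+,y_-,y_1,\dots,y_J)\in\mathfrak A^{J+2}$ with maximum norm at most $2r$, set
$$g_\pm(y)=E_\pm\Big(1+\frac{\langle\psi_D\rangle+y_\pm}H\Big),\qquad Z_j(y)=\langle\chi_j\rangle+y_j\quad(j\ge1),$$
$$Z_0(y)=W_0+\sum_{k\ge1}\big(W_k\,g_+(y)^{kn_\gamma}+W_{-k}\,g_-(y)^{kn_\gamma}\big).$$
The following estimate is where the sharp constant enters:
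$$\|g_\pm(y)\|\le1+\frac{2(1+\eta)^3B}H=1+h_1Bh\le e^{h_1\xi}.$$
Together with Lemma 6, it gives $\|Z_0(y)\|\le1$. Also $\|Z_j(y)\|\le1+2r$ for $j\ge1$.

**Step 4: the fixed point.** Define $F(y)\in\mathfrak A^{J+2}$ by
$$F_i(y)=\sum_\nu c_\nu(y_i^*)Z(y)^\nu,\qquad i\in\{+,-,1,\dots,J\}.$$
By (6), $F$ is holomorphic on the open ball of radius $2r$ and bounded there by $C_1\delta$, where $C_1$ is independent of $\delta$ and $\gamma$. Choose $\delta$ with $C_1\delta\le r/2$ and $2\delta\le r$. By Cauchy's estimate, $F$ is a $\tfrac12$-contraction of the closed ball of radius $r$, and $Z$ is Lipschitz on this ball uniformly in $\gamma$. Let $\hat y$ be the fixed point of $F$.

Fix $T\in\mathcal T$. For a constant vector $c\in\mathbb C^{J+2}$, write $Z^T(c)=Z(c)(T)$ and $F^T(c)=F(c)(T)$. These maps inherit the Lipschitz bounds above. Evaluation at $T$ is a continuous homomorphism, so $\hat y(T)$ is a fixed point of $F^T$.

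At $c=y^*(T)$, the definitions give $g_\pm(c)(T)=e^{\pm i\xi m(T)}$. Since $m(T)\ge L$, Lemma 6 gives
$$Z^T(y^*(T))=\big(W(m(T)),z_1(T),\dots,z_J(T)\big)=z(T)+O(\mathsf{err}_\gamma).$$
By (6), it follows that $F^T(y^*(T))=y^*(T)+O(\mathsf{err}_\gamma)$. The contraction property gives $\hat y(T)=y^*(T)+O(\mathsf{err}_\gamma)$. Hence $Z=Z(\hat y)$ satisfies (7).

**Step 5: one distribution for all $G$.** Choose representations $Z^\nu=\sum_n\langle\psi^\nu_n\rangle$ with $\sum_n\|\psi^\nu_n\|_\infty\le2(1+2r)^{|\nu|}$. Let $\lambda_n$ be proportional to
$$\sum_\nu(1+3r)^{-|\nu|}\|\psi_n^\nu\|_\infty .$$
The normalizing constant is bounded independently of $\gamma$. Given $G$, set $\psi_n=\lambda_n^{-1}\operatorname{Re}\sum_\nu c_\nu(G)\psi_n^\nu$, with $\psi_n=0$ if $\lambda_n=0$. The bound on $\psi_n$ follows from (6). By (6) and (7), on $\mathcal T$,
$$\sum_n\lambda_n\langle\psi_n\rangle=\operatorname{Re}\sum_\nu c_\nu(G)Z^\nu=G+O(\|G\|_{\Omega'}\,\mathsf{err}_\gamma).\qquad∎$$

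### C.6 Proof of Theorem 2

Run Algorithm 1 with the distribution $\lambda$ of Lemma 7. The constants $\varepsilon$ and $n_0$ are chosen below. Let $\tau'$ be the duration of Step 3, and let
$$q_i(T)=\mathbb E_T\big[\gamma^{\tau'}\mathbf 1\{\pi_i\text{ is selected}\}\big].$$
Whatever the selection rules are,
$$\sum_iq_i=Q:=(1-\varepsilon)\Gamma^{n_0}+\varepsilon\sum_n\lambda_n\Gamma^n,$$
and the renewal structure gives
$$\mu^\sigma_T=\mu^{\rm pre}+\Gamma_0\Big((1-Q)\mu^{\rm ex}+\sum_iq_i\mu^i\Big). \tag{8}$$
Since $|\Gamma|\le1$, the function $Q$ is holomorphic on $\Omega$. For fixed $n_0$, it satisfies $|Q-1|\le2\varepsilon+o(1)$.

**The desired selection weights.** Let $\mathbf N_\gamma$ have columns $(1,\Phi_T\mu^i)$. By (8), exact matching is equivalent to $\mathbf N_\gamma q=\mathbf b_\gamma$, where
$$\mathbf b_\gamma=\Big(Q,\ \frac{\bar\phi_\gamma-\Phi_T\mu^{\rm pre}}{\Gamma_0}-(1-Q)\Phi_T\mu^{\rm ex}\Big).$$
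A holomorphic solution on $\Omega$, real at real points, is
$$q^*=w+\mathbf N_\gamma^\top(\mathbf N_\gamma\mathbf N_\gamma^\top)^{-1}(\mathbf b_\gamma-\mathbf N_\gamma w).$$
For $1\le i\le I$, put
$$G_i=\frac1{1-\varepsilon}\Big(q_i^*-\frac{\varepsilon}{I+1}\sum_n\lambda_n\Gamma^n\Big).$$
Both $q^*_i$ and $G_i$ are within $C\varepsilon+o(1)$ of $w_i$ on $\Omega$, where $C$ does not depend on $n_0$ or $\lambda$.

Fix $\varepsilon$ small. There are then a bound $M$ and a compact convex set $\mathcal C$ in the interior of $\mathcal C'=\{g\in\mathbb R^I:g\ge0,\ \sum_ig_i\le1\}$, both independent of $n_0$, with the following property. For each $n_0$ and all $\gamma$ close enough to one, $G=(G_1,\dots,G_I)$ is bounded by $M$ and maps real points into $\mathcal C$.

**The main branch.** Let $n_0$ be the integer that Lemma 5 provides for $M$, $\mathcal C$, $\mathcal C'$ and accuracy $\delta'=\varepsilon/(C_0I(I+1))$. For $\gamma$ close to one, we obtain $\psi:\mathcal X^{n_0}\to\mathcal C'$ with $|\langle\psi_i\rangle-G_i|\le\delta'$ on $\Omega'$. The main branch selects $i\ge1$ with probability $\psi_i$, and selects $0$ otherwise.

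**The correction branch.** Apply Lemma 7 to $(1-\varepsilon)(G_i-\langle\psi_i\rangle)/\varepsilon$. It gives functions $\psi_{i,n}$ with $|\psi_{i,n}|\le1/(I(I+1))$. The correction branch selects $i\ge1$ with probability $1/(I+1)+\psi_{i,n}$, and selects $0$ otherwise. These numbers are nonnegative and sum to at most one.

**The matching error.** On $\mathcal T$, for $i\ge1$,
$$q_i=(1-\varepsilon)\langle\psi_i\rangle+\varepsilon\sum_n\lambda_n\Big(\frac{\Gamma^n}{I+1}+\langle\psi_{i,n}\rangle\Big)=q^*_i+O(\mathsf{err}_\gamma).$$
The same holds for $i=0$, since $q$ and $q^*$ both sum to $Q$. By (8), $\Phi_T\mu^\sigma_T=\bar\phi_\gamma+O(\mathsf{err}_\gamma)$.

**The entropy.** Conditioning on the observed history turns the algorithm into a policy in the sense of Section 2.2. This policy does not depend on $T$, because the transition factors cancel in the conditional probabilities. Conditioning further on the algorithm's internal randomness can only lower entropy. Therefore
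$$\mathrm{Ent}^\sigma_T\ge\Gamma_0\sum_iq_i\mathcal H(\mu^i)\ge\mathrm{Ent}^*(T)-\eta-C'\varepsilon-o(1)$$
by Lemma 4. We may take $\varepsilon\le\eta/C'$ from the outset. The right side is then at least $\mathrm{Ent}^*(T)-3\eta$ for $\gamma$ close to one. ∎

### C.7 Proof of Corollary 2

Define
$$(\Phi_T\mu)(s,a)=\mu(s,a)-\pi_T(a|s)\sum_b\mu(s,b),$$
with values in the space of arrays whose sum over $a$ vanishes for each $s$. Let $\theta$ be a nonzero array in this space. Mix $\pi_T$ equally with a policy that is greedy for $\theta$. The stationary distribution $\mu$ of the mixture satisfies $\langle\theta,\Phi_T\mu\rangle>0$, because $\pi_T$ has full support and the chain is irreducible. So (3) holds.

Apply Theorem 2 with $\bar\phi_\gamma=0$, and let $e=\Phi_T\mu_T^\sigma$. The flow equations give $\|\rho^\sigma_T-\rho_T^{\pi_T}\|_1\le\gamma H\|e\|_1$. Hence $\|\mu^\sigma_T-\mu_T^{\pi_T}\|_1\le H\|e\|_1$. The factor $H$ is absorbed by the $o(1)$ term. ∎
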